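\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Inf}{Inf}

\title{Learning to Sample from Censored Markov Random Fields\\ by Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Moitra, Mossel and Sandon that one can learn to sample a high temperature Censored Markov Random Field (CMRF) within earthmover distance $\epsilon n$ in polynomial time. The algorithm predicts each visible spin from the earlier ones by least squares, and then samples in a single pass. The analysis uses neither Glauber dynamics nor decay of correlations with distance, and the only result it quotes is Hoeffding's inequality. It applies to every binary distribution of full support that satisfies Dobrushin's condition, with no bound on degrees or biases.
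\end{abstract}

\section{Introduction}

When every vertex of a Markov random field is observed, one can learn the field by recovering its graph, and for bounded degrees this can be done efficiently~\cite{BMS,Bresler,KM}. When some vertices are censored, the samples need not determine the graph. Recovery algorithms then require additional structure, such as a tree~\cite{MR}, a locally treelike graph~\cite{AV}, or ferromagnetic interactions~\cite{BKM}.

Moitra, Mossel and Sandon~\cite{MMS} avoided such assumptions by asking the learner only to produce fresh samples. They called this task \emph{learning to sample}; see~\cite{Kearns} for the earlier notion of learning a generator, and~\cite{RV} for recent hardness results. Their main theorem concerns Ising models on $n$ vertices with degrees at most $d$, and with weights and biases at most $b$ in absolute value, where $bd<1/2$. It says that, whichever vertices are censored, one can learn to sample the rest within earthmover distance $\epsilon n+O(1)$ in polynomial time.

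Their proof, which is the only earlier one we know, has three parts. The first is a correlation decay estimate, obtained by coupling Glauber dynamics, and two consequences of it for the censored field~\cite[Theorem~10, Corollaries~11 and~12]{MMS}. The second shows that Glauber dynamics tolerates errors in its update rule, provided that they are small at every configuration~\cite[Theorem~9]{MMS}. The third achieves this uniform accuracy. It finds a neighborhood for each vertex by testing pairs of small sets against each other, and it needs lower bounds on the probabilities of all the events it conditions on~\cite[Lemma~16]{MMS}.

\subsection{Our Contributions}

We give a proof that never refers to the graph and does not need uniform accuracy. It consists of three observations, each proved in a few lines.
\begin{enumerate}
\item Censoring one vertex preserves Dobrushin's condition, with the same constant (Lemma~\ref{lem:censor}). So the censored vertices can be forgotten.
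\item It follows that among any $j$ variables used to predict a spin, one can be discarded at a cost of at most $1/j^2$ in squared loss. Since these costs are summable, a constant number of variables suffices (Lemma~\ref{lem:small}).
\item If spins are generated one after another by predictors of total influence less than $1$, then errors do not compound (Lemma~\ref{lem:robust}). The predictors only have to be accurate on average over the data, which is what least squares provides.
\end{enumerate}
The argument also gives more than the original theorem. The condition $bd<1/2$ relaxes to $bd<1$, and further to a bound on the total absolute weight at each vertex. The biases are arbitrary, and the error and running time do not depend on the number of censored vertices.

The tools have familiar origins. Influences are due to Dobrushin~\cite{Dobrushin}. Lemma~\ref{lem:censor} is a two-site form of his comparison argument and may well be folklore; \cite[Corollary~11]{MMS} is a related bound with constant $bd/(1-bd)$. Lemma~\ref{lem:small} is in the spirit of Friedgut's junta theorem~\cite{Friedgut}, and its proof is backward elimination, as used in feature selection~\cite{KS}. Exhaustive search over small sets of predictors is taken from~\cite{BMS,MMS}. Sampling from learned conditionals one variable at a time is standard (see~\cite{BVL} for Ising models), as are the coupling with which we analyze it~\cite{Marton,BFG} and the analysis of least squares over a finite class. Our contribution is to show that these steps are enough.

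\subsection{Terminology}

We use the learning model of~\cite{MMS}. For a vector $x$ and a set of indices $T$, let $x_T$ be the restriction of $x$ to $T$. A function of $x_T$ is also regarded as a function of $x$. We set $[n]=\{1,\dots,n\}$ and $[0]=\emptyset$.

\begin{definition}
Let $M$ be a symmetric $n\times n$ matrix with zero diagonal and let $\theta\in\mathbb{R}^n$. The \emph{Ising model} with weights $M$ and biases $\theta$ is the law of the vector $X\in\{-1,1\}^n$ with
\[
\Prob[X=x]\propto\exp\left(\theta\cdot x+\tfrac12\,x\cdot Mx\right).
\]
For $S\subseteq[n]$, the law of $X_S$ is the \emph{CMRF} with visible set $S$.
\end{definition}

\begin{definition}
The \emph{earthmover distance} $W(P,Q)$ between two laws on $\{-1,1\}^m$ is the least expected Hamming distance over all couplings of $P$ and $Q$. Suppose that a randomized algorithm $A$ receives independent samples from $P$, and let $Q$ be the law of its output conditioned on those samples. Its error is $W_P(A,P)=\E[W(P,Q)]$, where the expectation is over the samples.
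\end{definition}

For a real function $f$ on a cube, let $\partial_u f$ be the maximum of $|f(x)-f(y)|$ over pairs $x,y$ that differ only at $u$. The \emph{total influence} of $f$ is $\Inf(f)=\sum_u\partial_u f$. Changing one coordinate at a time shows that for all $x$ and $y$,
\begin{equation}\label{eq:lip}
|f(x)-f(y)|\le\sum_u \partial_u f\cdot 1(x_u\ne y_u).
\end{equation}
For a random vector $X$ of full support and an index $v\notin T$, we write
\[
p_{v|T}(x)=\Prob[X_v=1\mid X_T=x_T],\qquad p_v=p_{v|[v-1]}.
\]

\begin{definition}
Let $0\le\beta<1$. A random vector $X\in\{-1,1\}^n$ is \emph{$\beta$-Dobrushin} if it has full support and $\Inf(p_{v|[n]\setminus\{v\}})\le\beta$ for every $v$.
\end{definition}

\subsection{Main Result}

In an Ising model, $p_{v|[n]\setminus\{v\}}(x)=\frac12+\frac12\tanh(\theta_v+(Mx)_v)$. Since $\tanh$ is $1$-Lipschitz, flipping $x_u$ changes this probability by at most $|M_{v,u}|$. The model is therefore $\beta$-Dobrushin under the high temperature condition
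\begin{equation}\label{eq:high}
\max_v\sum_u|M_{v,u}|\le\beta<1.
\end{equation}

\begin{theorem}\label{thm:intro}
Fix $\epsilon>0$ and $\beta<1$. One can learn to sample any CMRF satisfying~\eqref{eq:high} with earthmover error at most $\epsilon|S|$, in time polynomial in $|S|$.
\end{theorem}

The formal statement is Theorem~\ref{thm:main}. The models of~\cite{MMS} satisfy~\eqref{eq:high} with $\beta=bd<1/2$, and $|S|\le n$. So this contains their main theorem~\cite[Theorems~7 and~13]{MMS}, with no additive constant in the error. We do not revisit their results on high girth or low temperature, or their lower bounds.

\section{Approximate Sequential Sampling at High Temperatures}

Our sampler is Algorithm~\ref{alg:sample}, which visits each vertex once. If $f_v=p_v$ for all $v$, then its output has the law of $X$ by the chain rule.

\begin{algorithm}[H]
\caption{Sequential Sampling}\label{alg:sample}
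\begin{algorithmic}
\STATE Input: Functions $f_v:\{-1,1\}^{v-1}\to[0,1]$ for $v\in[m]$.
\STATE Output: A vector $Y\in\{-1,1\}^m$.
\FOR{$v=1,\dots,m$}
\STATE Draw a fresh $U_v$ uniformly from $[0,1]$.
\STATE Set $Y_v=1$ if $U_v<f_v(Y_1,\dots,Y_{v-1})$, and $Y_v=-1$ otherwise.
\ENDFOR
\RETURN $Y$.
\end{algorithmic}
\end{algorithm}

The next lemma bounds the effect of using other functions $f_v$. It is proved by a standard coupling, which we write out in Appendix~\ref{app:coupling}.

\begin{lemma}\label{lem:robust}
Let $X\in\{-1,1\}^m$ have full support. Suppose that for every $v\in[m]$,
\[
\Inf(f_v)\le\gamma<1\qquad\text{and}\qquad \E|f_v(X)-p_v(X)|\le\delta.
\]
Then the law of the output of Algorithm~\ref{alg:sample} is within earthmover distance $\delta m/(1-\gamma)$ of the law of $X$.
\end{lemma}

We need only one fact about high temperature.

\begin{lemma}\label{lem:censor}
If $X\in\{-1,1\}^n$ is $\beta$-Dobrushin, then so is $X_S$ for every $S\subseteq[n]$. Equivalently, $\Inf(p_{v|T})\le\beta$ whenever $v\notin T$.
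\end{lemma}

\begin{proof}
By induction it is enough to censor one vertex. So let $v\ne w$ and $T=[n]\setminus\{v,w\}$. We show that $f=p_{v|T}$ and $g=p_{w|T}$ both have total influence at most $\beta$. By symmetry we may assume that $\Inf(g)\le\Inf(f)$.

Let $F(x,s)=\Prob[X_v=1\mid X_T=x,\,X_w=s]$ and $a=\partial_wF$, so that $a\le\Inf(F)\le\beta<1$. Conditioning on $X_w$ gives $f(x)=g(x)F(x,1)+(1-g(x))F(x,-1)$, and hence
\begin{align*}
f(x)-f(y)={}&g(x)\,[F(x,1)-F(y,1)]+(1-g(x))\,[F(x,-1)-F(y,-1)]\\
&+[g(x)-g(y)]\,[F(y,1)-F(y,-1)].
\end{align*}
Thus $\partial_uf\le\partial_uF+a\,\partial_ug$ for each $u\in T$. Summing over $u\in T$,
\[
\Inf(f)\le(\beta-a)+a\Inf(g)\le(\beta-a)+a\Inf(f).
\]
Therefore $\Inf(f)\le(\beta-a)/(1-a)\le\beta$.
\end{proof}

\section{Learning High Temperature CMRFs}

In this section we learn functions to which Lemma~\ref{lem:robust} applies. This gives the following result, which implies Theorem~\ref{thm:intro}. (The cases $\epsilon>1$ and $S=\emptyset$ are trivial.)

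\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1$ and $0\le\beta<1$, and let $k$ be the least power of two with $k\ge25/((1-\beta)\epsilon)^2$. There is an algorithm $A$, depending only on $\epsilon$ and $\beta$, with the following property. Let $X\in\{-1,1\}^n$ be $\beta$-Dobrushin, let $S\subseteq[n]$ have size $m\ge1$, and let $P$ be the law of $X_S$. Then $A$ draws $O(\log(2m))$ samples from $P$, runs in time $O(m^{k+2})$, and satisfies
\[
W_P(A,P)\le\epsilon m.
\]
The implied constants depend only on $\epsilon$ and $\beta$.
\end{theorem}

By Lemma~\ref{lem:censor} we may replace $X$ by $X_S$. From now on, $X\sim P$ is a $\beta$-Dobrushin vector indexed by $[m]$.

\subsection{Prediction from a few variables}

We score a predictor $f$ of the spin at $v$ by its squared loss
\[
L_v(f)=\E\left[(1(X_v=1)-f(X))^2\right].
\]
Since $p_{v|T}(X)$ is the conditional expectation of $1(X_v=1)$ given $X_T$, every function $f$ of $x_T$ satisfies
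\begin{equation}\label{eq:pyth}
L_v(f)=L_v(p_{v|T})+\E\left[(f(X)-p_{v|T}(X))^2\right].
\end{equation}
Let $\F_v$ be the set of functions $f:\{-1,1\}^{v-1}\to\{0,1/k^2,2/k^2,\dots,1\}$ that depend on at most $k$ coordinates and have $\Inf(f)\le\beta+1/k$. This set does not depend on $P$, and it contains a nearly optimal predictor.

\begin{lemma}\label{lem:small}
For each $v\in[m]$ there is an $f\in\F_v$ with $L_v(f)\le L_v(p_v)+2/k$.
\end{lemma}

\begin{proof}
Start with $T=[v-1]$, and repeat the following step while $j=|T|$ exceeds $k$. By Lemma~\ref{lem:censor}, some $u\in T$ has $\partial_up_{v|T}\le1/j$. The function $p_{v|T\setminus\{u\}}$ is a weighted average of $p_{v|T}$ over the two values of $x_u$, so the two functions differ by at most $1/j$ everywhere. By~\eqref{eq:pyth},
\[
L_v(p_{v|T\setminus\{u\}})\le L_v(p_{v|T})+1/j^2.
\]
Delete $u$ from $T$.

At the end $|T|\le k$, and the loss has grown by at most $\sum_{j>k}1/j^2\le1/k$. Let $f$ be $p_{v|T}$ rounded down to a multiple of $1/k^2$. By~\eqref{eq:pyth}, rounding adds at most $1/k^4\le1/k$ to the loss. It adds at most $1/k^2$ to $\partial_u$ for each $u\in T$, so $\Inf(f)\le\beta+1/k$ by Lemma~\ref{lem:censor}.
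\end{proof}

\subsection{Learning to sample by least squares}

It remains to find such a predictor from the samples.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A function in $\F_v$ is specified by $\min(k,v-1)$ coordinates and a table of values. So there are at most $K=m^{k+1}(k^2+1)^{2^k}$ pairs $(v,f)$ with $f\in\F_v$. The algorithm $A$ is as follows.
\begin{enumerate}
\item Draw $t=\lceil k^2\ln(2kK)\rceil$ samples from $P$. Let $\widehat L_v(f)$ be the average of $(1(x_v=1)-f(x))^2$ over the samples $x$.
\item For each $v$, find by exhaustive search an $f_v\in\F_v$ that minimizes $\widehat L_v$, breaking ties by a fixed rule.
\item Run Algorithm~\ref{alg:sample} with $f_1,\dots,f_m$.
\end{enumerate}
We have $t=O(\log(2m))$. The search makes at most $Kt$ evaluations, and each spin in the last step can be drawn exactly with $2\log_2k$ fair bits. So the running time is $O(m^{k+2})$.

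Hoeffding's inequality~\cite{Hoeffding} says that an average of $t$ independent $[0,1]$-valued variables differs from its mean by more than $\eta$ with probability at most $2e^{-2t\eta^2}$. Hence, except with probability $2Ke^{-2t/k^2}\le1/k$, the samples satisfy $|\widehat L_v(f)-L_v(f)|\le1/k$ for all $v$ and all $f\in\F_v$. Fix such samples. By the choice of $f_v$ and Lemma~\ref{lem:small},
\[
L_v(f_v)\le\min_{f\in\F_v}L_v(f)+2/k\le L_v(p_v)+4/k.
\]
So $\E|f_v(X)-p_v(X)|\le2/\sqrt k$, by~\eqref{eq:pyth} and Cauchy--Schwarz. Also $\Inf(f_v)\le\beta+1/k\le(1+\beta)/2$. By Lemma~\ref{lem:robust}, the law of the output given these samples is within earthmover distance $4m/((1-\beta)\sqrt k)$ of $P$. For any other samples the distance is at most $m$. Therefore
\[
W_P(A,P)\le\frac{4m}{(1-\beta)\sqrt k}+\frac mk\le\frac{5m}{(1-\beta)\sqrt k}\le\epsilon m.\qedhere
\]
\end{proof}

\begin{remark}
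As in~\cite{MMS}, the exponent of the running time grows as $\epsilon\to0$. We have not tried to optimize it, or the constant factor that comes from listing all tables of values.
\end{remark}

\appendix

\section{Coupling Sequential Samplers}\label{app:coupling}

\begin{proof}[Proof of Lemma~\ref{lem:robust}]
Run Algorithm~\ref{alg:sample} twice with the same $U_1,\dots,U_m$: once with the functions $p_v$, producing $X$, and once with the functions $f_v$, producing $Y$. Let $\pi=\max_v\Prob[X_v\ne Y_v]$. The runs disagree at $v$ exactly when $U_v$ falls between $p_v(X)$ and $f_v(Y)$, and these two thresholds depend only on $U_1,\dots,U_{v-1}$. Using~\eqref{eq:lip}, we get
\[
\Prob[X_v\ne Y_v]=\E|p_v(X)-f_v(Y)|\le\E|p_v(X)-f_v(X)|+\E|f_v(X)-f_v(Y)|\le\delta+\gamma\pi.
\]
Taking the maximum over $v$ gives $\pi\le\delta/(1-\gamma)$. The expected Hamming distance between $X$ and $Y$ is at most $\pi m$.
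\end{proof}

\end{document}
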